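# Privacy Is Not Free under Interaction: Tight Bounds on the Communication-Privacy-Accuracy Trilemma for Counting Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the canonical mean and frequency estimation problems, local differential privacy (LDP) and limited communication behave like a single constraint: matched budgets give the same error, and meeting both costs no more than meeting the harsher one. We show that both statements fail for interactive protocols, already for answering counting queries to constant accuracy with no assumption on the data distribution. We also determine how badly they fail.

Queries that $n$ clients can answer with $b$ bits each may require $\tilde\Omega(n^{3/2}2^{b/2})$ clients under LDP at the matched level $e^\varepsilon=2^b$, even with unlimited communication. For every $2^b\le n$, this is the worst case up to factors logarithmic in $n$ and the domain size. There are also queries that need $n$ clients under either constraint alone and $\tilde\Omega(n^{3/2})$ under both, and the exponent $3/2$ is optimal for every fixed $b$. Finally, for all budgets, both gaps are at most the VC dimension of the queries times the logarithm of the domain size.

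## 1 Introduction

A server that computes statistics from distributed data must often protect each client's sample and keep each client's message short. Chen, Kairouz and Özgür [7] found that these demands do not compound for Euclidean mean estimation or for frequency estimation. For $\varepsilon\ge1$, their optimal errors depend on the two budgets only through $\min(\varepsilon,b)$ and $\min(e^\varepsilon,2^b)$, respectively. This suggests two general principles:

1. *Equivalence.* A budget of $b$ bits is as restrictive as LDP with $e^\varepsilon=2^b$.
2. *No trilemma.* Imposing both constraints costs no more than imposing the harsher one.

A promise on the data easily defeats the first principle. Distinguishing $\mathrm{Ber}(0)$ from $\mathrm{Ber}(1/n)$ takes $O(n)$ one-bit messages, but order $n^2$ private ones, because privatization noise hides rare events. This example disappears when the estimator must work for every distribution, since the data can then supply the same noise. The question raised by [7] is therefore whether the principles hold for *every mean estimation problem without a promise*.

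We answer this question for protocols in which the server may use earlier messages to choose later mechanisms. Both principles fail by polynomial factors, and we find the exponents.

### 1.1 Problem Formulation

Let $\mathcal X$ be a finite set with $|\mathcal X|\ge2$. Clients hold independent samples $X_1,\dots,X_n$ from an arbitrary distribution $P$ on $\mathcal X$. Client $i$ sends one message $Y_i\sim W_i(\cdot\mid X_i)$ from a finite alphabet. The channel $W_i$ may depend on a public coin and on $Y_1,\dots,Y_{i-1}$. This is the sequentially interactive model.

**Constraints.** A protocol is $\varepsilon$-LDP if every channel it can use satisfies $W(y|x)\le e^\varepsilon W(y|x')$ for all $x,x',y$. It is a $b$-bit protocol if every such channel has at most $2^b$ outputs.

**Counting queries.** Given a family $\mathcal A$ of subsets of $\mathcal X$, the server must estimate $P(A)$ for all $A\in\mathcal A$. This is $\ell_\infty$ mean estimation of the vector $(\mathbf 1_A(X))_{A\in\mathcal A}$.

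Let $n_\alpha(\varepsilon,b)$ be the least $n\ge1$ for which some $\varepsilon$-LDP $b$-bit protocol, for every $P$, answers all queries within $\alpha$ with probability at least $2/3$. An infinite argument removes that constraint. Taking coordinatewise medians shows that any constant success probability in $(1/2,1)$ gives the same quantity up to a constant factor.

**Notation.** We write $P(f)=\sum_xP(x)f(x)$ and $W_y=W(y|\cdot)$. Every $\varepsilon$-LDP $b$-bit channel satisfies
$$\Lambda(W):=\sum_y\max_xW_y(x)\le\min(2^b,e^\varepsilon).$$
Constants in $\lesssim$ and $O(\cdot)$ depend at most on $\alpha$, and tildes hide logarithmic factors.

### 1.2 Relation to Prior Work

**Equivalences.** Duchi and Rogers [9] derive interactive LDP lower bounds for mean estimation from communication lower bounds. Acharya et al. [1, 2] treat the two constraints in parallel. Joseph, Mao and Roth [17] prove an equivalence between two-party communication complexity and the sequential LDP sample complexity of an associated problem. For general tasks, LDP and one-bit protocols are polynomially related through statistical queries [13, 18]. These results do not decide whether a polynomial loss occurs for linear queries without a promise.

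**Joint constraints.** Bassily and Smith [5] compress LDP mechanisms to one bit when $\varepsilon=O(1)$, and [14, 22] give compression methods for larger $\varepsilon$. These results concern budgets large enough to carry a private message. Our trilemma occurs in the opposite regime, $2^b\ll e^\varepsilon$, where [7] finds that privacy is free.

**Linear queries and interaction.** Edmonds, Nikolov and Ullman [11] characterize non-interactive LDP query answering up to factors polylogarithmic in the number of queries. Acharya et al. [3] show that interaction helps for structured mean estimation. They compare interactive with non-interactive protocols under one constraint, whereas we compare the constraints with interaction allowed on both sides.

| Problem | $n(b\ln2,\infty)$ in terms of $n=n(\infty,b)$ | $n(\varepsilon,b)$ in terms of $N=\max\{n(\varepsilon,\infty),n(\infty,b)\}$ |
|---|---|---|
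| Euclidean means and $\ell_1,\ell_2$ frequencies, in the regimes of [7] | $\Theta(n)$ | $\Theta(N)$ |
| Worst counting queries on polynomial-size domains (this work) | $\tilde\Theta(n^{3/2}2^{b/2})$ for $2^b\le n$ | $\tilde\Theta(N^{3/2})$ for fixed $b$ |

*Table 1: The cost of privacy relative to communication, and of joint constraints relative to separate ones.*

### 1.3 Our Contributions and Techniques

- We determine the worst-case gap between privacy and communication (Theorem 2.1). It grows from $n$ versus $n^{3/2}$ at one bit to $n$ versus $n^2$ at $\log_2n$ bits. To our knowledge, this is the first polynomial separation of the two constraints for linear queries without a promise.
- We show that the trilemma is real for counting queries and that its exponent is $3/2$ for fixed $b$ (Theorem 3.1).
- We bound both gaps by the VC dimension, up to a logarithmic factor, for all $\varepsilon$ and $b$ (Theorem 4.1).

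Our query families are unions of many easy families. For every distribution, a non-private protocol can discover which of them matter by examining a few rare events. A private protocol cannot concentrate its information in this way. We prove this for a completely random hidden family, and then pass to polynomially many fixed families by a sampling argument in the spirit of Newman [21].

## 2 Privacy versus Communication

The following theorem gives the worst-case cost of replacing a communication constraint by the matched privacy constraint.

**Theorem 2.1.**

(i) *For every large integer $M$ there is a query family on $M^{20}$ points with the following property. For each fixed $\alpha\in(0,1/5]$, and all $2\le2^b\le M$ and $2\le e^\varepsilon\le M$,*
$$n_\alpha(\infty,b)\lesssim\frac{M^2\log^2M}{2^b},\qquad n_\alpha(\varepsilon,\infty)\gtrsim\frac{M^3}{e^\varepsilon\log^2M}.$$
*The upper bound uses three rounds.*

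(ii) *There is an absolute constant $\alpha_0>0$ such that, for every query family, every $b\ge1$ and every $\alpha\in(0,\alpha_0]$, the number $n=n_\alpha(\infty,b)$ satisfies*
$$n_{11\alpha}(b\ln2,b)\lesssim n\cdot\min\{n,\sqrt{n2^b}\}\cdot\log|\mathcal X|.$$

With $e^\varepsilon=2^b$ and $n\approx M^2/2^b$, part (i) gives a gap of about $M=\sqrt{n2^b}$, which matches part (ii). In particular, one non-private bit per client is as useful here, up to logarithms, as an unlimited message with $\varepsilon=\ln M$.

### 2.1 Hidden Table Queries

Set
$$d=M^{20},\qquad G=M^{24},\qquad r=10^6M.$$
Let $\mathcal X=[d]$, let $\pi$ be uniform on $\mathcal X$, and split $\mathcal X$ into equal blocks $B_1,\dots,B_M$.

**Tables.** A *cell* is an $M$-tuple of points. A *table* $s=(C_{j,k})_{j\in[M],k\in[r]}$ has $M$ rows of $r$ cells. We use two models:

- In a *labelled* table, the entries of row $j$ lie in $B_j$, and $\pi_j$ denotes the uniform distribution on $B_j$.
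- In a *free* table, the entries are unrestricted, and $\pi_j=\pi$.

A random table has independent entries, with law $\pi_j$ in row $j$. A table is *proper* if its $rM^2$ entries are distinct.

**Queries.** A query selects one cell from each row:
$$A_{s,w}=\bigcup_{j=1}^MC_{j,w_j},\qquad w\in[r]^M.$$
The family $\mathcal A$ consists of all queries of $G$ proper tables $s_1,\dots,s_G$, chosen in Lemma B.1. Their sets of entries $U_1,\dots,U_G$ intersect pairwise in at most three points. Each query has $M^2$ points, and $\log|\mathcal A|=O(M\log M)$. Theorem 2.1 uses labelled tables.

**Why communication is cheap.** After a few heavy points are removed, only $O(1)$ tables can contain a query of substantial mass. The server finds them by inspecting $O(\log M)$ rows. Clients outside the inspected block send zero and contribute no noise. Once a table is known, each of its cells can be treated as a single symbol.

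**Why privacy is expensive.** Plant one query from an unknown table. With $\tilde o(M^3/e^\varepsilon)$ clients, a private protocol can change the odds of a planted cell only by a constant factor. That cell is hidden among $r-1$ decoys, so its row reveals $O(1/r)$ information about the table. All $M$ rows together reveal almost nothing.

Part (i) is proved in Appendices B and C, and part (ii) in Appendix E.

## 3 Joint Constraints

Free tables give a stronger conclusion: the two constraints together are polynomially harder than either alone.

**Theorem 3.1.**

(i) *For every large integer $M$ there is a query family on $M^{20}$ points with the following property. For each fixed $\alpha\in(0,1/5]$, a two-round protocol gives*
$$n_\alpha(\infty,1)\lesssim M^2\log^9M,$$
*while for all $1\le b\le\infty$ and $2\le e^\varepsilon\le M$,*
$$\frac{M^3}{\min(2^b,e^\varepsilon)\log^2M}\lesssim n_\alpha(\varepsilon,b)\lesssim\frac{M^3\log M}{\min(2^b,e^\varepsilon)}.$$

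(ii) *For every query family and all $\alpha,\varepsilon>0$ and $b\ge1$,*
$$n_\alpha(\varepsilon,b)\lesssim n_\alpha(\varepsilon,\infty)+2^b\,n_\alpha(\infty,b)\sqrt{n_\alpha(\varepsilon,\infty)}.$$

Fix $b$ and take $\varepsilon=\ln M$. Either constraint alone can be met with $\tilde O(M^2)$ clients, while both together require $\tilde\Theta(M^3)$. Part (ii) rules out any larger exponent, whatever the domain size.

### 3.1 Probe and Refine

A heavy query has only $M^2$ points, so it must contain points of mass $\Omega(M^{-2})$. A one-bit protocol isolates such a point in a sparse random set and reads off its name using $\tilde O(M^2)$ clients. Four points determine a table, and a second round answers that table's queries.

A private protocol with long messages takes a different route. It estimates all queries directly by hashing and gains a factor $e^\varepsilon$ from its large alphabet.

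Privacy blocks the first route, and the bit budget blocks the second. Appendix B shows that no other protocol does better than direct hashing, up to logarithms. The protocols are in Appendix C, and part (ii) is proved in Appendix D.

### 3.2 Application to stochastic optimization

Consider maximizing the linear objective $\sum_A\lambda_AP(A)$ over distributions $\lambda$ on $\mathcal A$, to within $1/5$. Answering all queries within $1/10$ solves this problem.

Conversely, on the hard inputs of Appendix B, the optimum is $1/2+o(1)$ and all queries outside the hidden table have mass $o(1)$. A solution must therefore put most of its weight on that table, which identifies it. Hence both separations also hold for stochastic linear optimization.

## 4 Role of the VC Dimension

Our examples have exponentially many queries. The next theorem shows that this is necessary on domains of polynomial size.

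**Theorem 4.1.** *Let $\mathcal A$ have VC dimension at most $v$, where $v\ge1$, and let $\alpha\in(0,1)$. Given finite $\varepsilon>0$ and $b\ge1$, put $n^*=n_\alpha(\infty,b)$ if $2^b\le e^\varepsilon$, and $n^*=n_\alpha(\varepsilon,\infty)$ otherwise. Then, with an absolute implied constant,*
$$n_{11\alpha}(\varepsilon,b)\lesssim\frac{v\log|\mathcal X|}{\alpha^2}\,n^*.$$

Since the VC dimension is at most $\log_2|\mathcal A|$, privacy at the matched level is free up to logarithms for polynomially many queries at constant accuracy. Our families have $v=O(M\log M)$ and gaps $\tilde\Omega(M)$, so the linear dependence on $v$ is optimal.

The proof multiplies the cost of one test by the entropy of the answer, a strategy familiar from [6, 12]. The additional step converts an informative channel into one that obeys both constraints (Lemma E.1).

## 5 Conclusion

Under interaction, the principles suggested by [7] fail for counting queries, by factors that we have determined up to logarithms. The separations use feedback and query families built by the probabilistic method, so they do not conflict with the one-round theorems of [7].

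One exponent remains undetermined. When $b$ may grow, the worst-case joint cost on polynomial-size domains lies between $\tilde\Omega(N^{3/2})$ and $\tilde O(N^2)$, allowing a constant-factor change in accuracy. The upper bound follows from Theorem 4.1 and $v\lesssim N$.

## A Local Hashing

We use the mechanism of [23]. Let $K\ge2$ be an integer, and let $h$ be a public uniformly random map from a finite set to $[K]$, fresh for each client. A client holding $z$ reports $Y=h(z)$ with probability $K/(2K-1)$, and each other symbol with probability $1/(2K-1)$. This is $(\ln K)$-LDP for every $h$.

**Lemma A.1.** *For each real function $g$ there is a statistic $\hat g(h,Y)$ with*
$$\mathbb E\hat g=g(z),\qquad\mathbb E\hat g^2\le36\big(g(z)^2+\|g\|_2^2/K\big).$$
*Consequently, the masses of $J$ sets of size at most $m$ can all be estimated within $\eta$, with failure probability $\delta$, in one round with $O((1+m/K)\eta^{-2}\log(2J/\delta))$ clients.*

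**Proof.** Let $\gamma=K/(2K-1)-1/K\ge1/6$, and set
$$\hat g=\gamma^{-1}\sum_{z'}g(z')\big(\mathbf 1\{h(z')=Y\}-1/K\big).$$
The term $z'=z$ contributes mean $g(z)$. Given $(h(z),Y)$, the other brackets are independent and centered, with variance at most $1/K$. This proves the moment bounds. For the consequence, take $g$ to be an indicator and use the median of means. ∎

## B Lower Bounds in Theorems 2.1 and 3.1

We treat both table models together. Let $u_C$ be the empirical distribution of a cell $C$. The hard inputs are
$$P_{s,w}=\frac\pi2+\frac1{2M}\sum_{j=1}^Mu_{C_{j,w_j}},\qquad w\text{ uniform on }[r]^M.$$

### B.1 Choosing the tables

For a sequence $a=(a_1,\dots,a_{M^3})$ of functions $\mathcal X\to[1,M]$, define
$$Z_s(a)=\mathbb E_w\prod_iP_{s,w}(a_i),\qquad\rho_s(a)=\frac{Z_s(a)}{\mathbb E_{s'}Z_{s'}(a)},$$
where $s'$ is a random table.

**Lemma B.1.** *For large $M$ there are proper tables $s_1,\dots,s_G$ such that $|U_g\cap U_{g'}|\le3$ for $g\ne g'$, and, for every $a$,*
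$$\frac1G\big|\{g:\rho_{s_g}(a)\ge0.88\}\big|\ \ge\ \Pr_s[\rho_s(a)\ge0.9]-0.02.\tag{1}$$

**Proof.** Draw the tables independently, each conditioned on being proper. Put $m=rM^2=O(M^3)$. A random table is improper with probability at most $m^2/d<0.01$.

Four given points lie in a random proper table with probability at most $(m/d)^4$. So the intersection property fails with probability at most $G^2m^4(m/d)^4=O(M^{-8})$.

For (1), round each $\ln a_i(x)$ down to a multiple of $1/(100M^3)$, obtaining $a'$. Every $Z_s$ is multiplied by a factor in $[e^{-0.01},1]$, so $\rho_s(a')/\rho_s(a)\in[e^{-0.01},e^{0.01}]$.

There are $\exp(O(M^{23}\log M))$ rounded sequences, and $G=M^{24}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every rounded sequence satisfies
$$\frac1G\big|\{g:\rho_{s_g}(a')\ge0.89\}\big|\ge\Pr_s[\rho_s(a')\ge0.89\mid s\text{ proper}]-0.01.$$
Removing the conditioning costs at most $0.01$. Since $0.9e^{-0.01}>0.89$ and $0.89e^{-0.01}>0.88$, (1) follows. ∎

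### B.2 A random table remains hidden

Put $K=e^\varepsilon$ for labelled tables and $K=\min(2^b,e^\varepsilon)$ for free tables.

**Lemma B.2.** *There is an absolute constant $c>0$ such that the following holds for large $M$ and $e^\varepsilon\le M$. Run an $\varepsilon$-LDP $b$-bit protocol with a fixed public coin and $T\le cM^3/(K\log^2M)$ clients on $P_{s,w}$, where $s$ is a random table. Then its transcript $\tau$ satisfies $I(s;\tau)\le10^{-4}$.*

**Proof.** The pairs (row $j$, $w_j$) are independent across $j$. By the chain rule, $I(s;\tau)$ is therefore at most the sum over $j$ of the information between row $j$ and $\tau$, given all the other pairs.

Fix $j$ and those other pairs, and call the resulting information $I_j$. If $C$ is the selected cell of row $j$, the data distribution is
$$P_C=P_0+\frac{u_C-\pi_j}{2M},$$
where $P_0$ does not depend on $C$. Both $P_0$ and $P_C$ are at least $\pi/2$.

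*Step 1: a fixed channel sees little of a random cell.* Discard outputs of probability zero, and define
$$V(W,C)=\sum_y\frac{(u_C(W_y)-\pi_j(W_y))^2}{\pi(W_y)}.$$
Let $m_y=\max_xW_y(x)$. The quantity $u_C(W_y)$ averages $M$ independent variables in $[0,m_y]$, each with variance at most $m_y\pi_j(W_y)$. Bernstein's moment inequality and Minkowski's inequality give, for $p\ge1$,
$$\|V(W,C)\|_{L^p}\lesssim p^2\sum_y\frac{m_y}{\pi(W_y)}\left(\frac{\pi_j(W_y)}M+\frac{m_y}{M^2}\right).$$

Privacy gives $m_y/\pi(W_y)\le e^\varepsilon\le M$. The second terms therefore sum to at most $\Lambda(W)/M$. The first terms sum to $\Lambda(W)/M$ in the free model, and to at most $e^\varepsilon/M$ in the labelled model. In both cases $\|V(W,C)\|_{L^p}\lesssim p^2K/M$.

Take $p=\lceil30\ln M\rceil$. Markov's inequality gives a number $\nu\asymp K\log^2M/M^3$ such that, for every admissible $W$,
$$\Pr_C[V(W,C)>M^2\nu]\le M^{-30}.\tag{2}$$
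Call $C$ *typical* for $W$ if $V(W,C)\le M^2\nu$. If $C$ and $C'$ are typical, then
$$\chi^2(WP_C\|WP_0)\le\nu/2,\qquad\chi^2(WP_C\|WP_{C'})\le2\nu.\tag{3}$$
Choose $c$ so that $2T\nu\le1$ and $T\le M^3$.

*Step 2: adaptivity rarely makes the true cell atypical.* Let $p_C$ and $p_0$ be the transcript laws under $P_C$ and $P_0$. Call $(C,\tau)$ *good* if $C$ is typical for every channel used along $\tau$. By (2), for each fixed $\tau$, an independent cell is bad with probability at most $M^{-27}$.

Stop the protocol just before the first channel for which $C$ is atypical. The stopped transcript and $C$ determine whether the pair is bad. By (3), the stopped likelihood ratio of $p_C$ to $p_0$ has second moment at most $(1+\nu/2)^T\le e$ under $p_0$.

Under $p_0$, the transcript is independent of $C$. Cauchy–Schwarz therefore gives, under the true joint law,
$$\Pr[(C,\tau)\text{ is bad}]\le\sqrt{eM^{-27}}.\tag{4}$$

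*Step 3: the odds of the true cell barely change.* Let $\bar p=\mathbb E_Cp_C$ and $\iota=p_C(\tau)/\bar p(\tau)$. For each $\tau$, an independent cell $C'$ is good with probability at least $1/2$. By Cauchy–Schwarz,
$$\frac1{\bar p(\tau)}\le4\,\mathbb E_{C'}\frac{\mathbf 1\{(C',\tau)\text{ good}\}}{p_{C'}(\tau)}.$$
Typicality at each step is determined by the earlier messages. Summing out the messages from last to first and using (3), we get, for fixed $C$ and $C'$,
$$\sum_\tau\frac{p_C(\tau)^2}{p_{C'}(\tau)}\mathbf 1\{(C,\tau)\text{ and }(C',\tau)\text{ good}\}\le(1+2\nu)^T\le e.$$
Hence, under the true joint law,
$$\mathbb E[\iota\,\mathbf 1\{(C,\tau)\text{ good}\}]\le4e.\tag{5}$$

*Step 4: the decoys dilute this information.* Given row $j$, the transcript has law $r^{-1}\sum_kp_{C_{j,k}}$. Given $(w_j,C,\tau)$, the other $r-1$ cells still have their prior law. Jensen's inequality over these cells gives
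$$I_j=\mathbb E\ln\frac{\sum_kp_{C_{j,k}}(\tau)}{r\bar p(\tau)}\le\mathbb E\ln(1+\iota/r).$$
Each cell has prior probability at least $d^{-M}$, so $\iota\le d^M$. By (4) and (5),
$$I_j\le\frac{4e}r+\sqrt{eM^{-27}}\,\ln(1+d^M).$$
Summing over $j$ gives $I(s;\tau)\le4e\cdot10^{-6}+o(1)$. ∎

### B.3 Completing the lower bounds

Run a protocol with $T$ clients, as in Lemma B.2, on $P_{s_g,w}$ with $g$ uniform in $[G]$. The planted query has mass at least $1/2$. Every query of another table has mass at most $M^2/d+3/M^2<0.1$. Thus answers accurate to $1/5$ identify $g$. By averaging, it suffices to rule out protocols with a fixed public coin and a deterministic guess $\hat g(\tau)$.

Let $p_s$ be the transcript law for table $s$, averaged over $w$, and let $p=\mathbb E_sp_s$ for a fresh random table $s$. Along a transcript $\tau$, put
$$a_i=W_i(y_i|\cdot)\big/\min_xW_i(y_i|x),$$
and pad the sequence with constant functions. Privacy gives $1\le a_i\le M$, and $p_s(\tau)/p(\tau)=\rho_s(a)$.

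By Lemma B.2 and Pinsker's inequality, $\mathbb E(1-\rho_s(a))_+\le0.01$ when $s$ and $\tau\sim p$ are independent. So $\rho_s(a)\ge0.9$ with probability at least $0.9$. By (1),
$$\Pr[\hat g\ne g]=\sum_\tau p(\tau)\,\frac1G\sum_{g\ne\hat g(\tau)}\rho_{s_g}(a)\ \ge\ 0.88\,(0.9-0.02-1/G)>\frac13.$$
This proves both lower bounds. ∎

## C Achievability in Theorems 2.1(i) and 3.1(i)

The private upper bound in Theorem 3.1(i) is Lemma A.1 with $m=M^2$, $J=Gr^M$ and $K=\lfloor\min(2^b,e^\varepsilon)\rfloor$. We now give the non-private protocols. Throughout, $P$ is arbitrary.

### C.1 The refinement round

Suppose the server knows a set $F\subseteq\mathcal X$ and a list $\mathcal L\subseteq[G]$, both of polylogarithmic size, such that
$$P(A\setminus F)\le\alpha/2\quad\text{for every query }A\text{ of every unlisted table}.\tag{6}$$
It estimates each $P(x)$, $x\in F$, within $\alpha/(2|F|)$, using polylogarithmically many clients. It answers each unlisted query $A$ by its estimate of $P(A\cap F)$.

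For each listed table, a fresh group of clients replaces each sample by the name of the cell containing it, or by a null symbol. The queries of that table become $r^M$ sets of size $M$. By Lemma A.1, with alphabet size $2\le K\le M$, all listed tables are handled by
$$O(|\mathcal L|\,M^2\log M/K)$$
clients. The constants can be chosen so that this round fails with probability at most $0.1$.

It remains to obtain (6) with probability at least $0.8$.

### C.2 Labelled tables

Let $K=2^b\le M$, $L=\lceil16/\alpha\rceil$ and $\eta=1/(3L^2)$.

**Round 1.** Estimate all point masses within $\eta/4$ by Lemma A.1, and let $F$ consist of the points with estimate at least $\eta/2$. Then $|F|\le4/\eta$, and points outside $F$ have mass less than $\eta$.

Also split the blocks into groups of at most $K-1$. For each group, $O(M\log M)$ clients report which of its blocks, if any, contains their sample. Let $\hat p_j$ be the resulting frequency of $B_j$, and put $\omega_j=2\hat p_j+2/M$. Chernoff bounds give, with high probability,
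$$\omega_j\ge P(B_j)+1/M\quad\text{for all }j,\qquad\Omega:=\sum_j\omega_j\le8.$$

**Round 2.** Writing $C^g_{j,k}$ for the cells of $s_g$, define
$$\sigma_g=\max_wP(A_{s_g,w}\setminus F)=\sum_j\max_kP(C^g_{j,k}\setminus F).$$
Sample $O(\log M)$ rows independently, choosing $j$ with probability $\omega_j/\Omega$. The variable $\Omega\max_kP(C^g_{j,k}\setminus F)/\omega_j$ lies in $[0,8]$ and has mean $\sigma_g$. By Hoeffding's inequality, with high probability its sample average is within $\alpha/16$ of $\sigma_g$ for every $g$.

For each sampled row $j$, use fresh clients with independent public hash functions $h:\mathcal X\to\{0,\dots,K-1\}$. A client sends $Y=h(X)$ if $X\in B_j$, and $Y=0$ otherwise. For $S\subseteq B_j$, the statistic
$$(1-1/K)^{-2}\,\mathbf 1\{Y\ne0\}\sum_{z\in S}\big(\mathbf 1\{h(z)=Y\}-1/K\big)$$
has mean $P(S)$ and second moment at most $16P(B_j)(1+|S|/K)$, by the calculation in Lemma A.1.

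Since $P(B_j)/\omega_j^2\le M$, the median of means estimates all $Gr$ masses $P(C^g_{j,k}\setminus F)$ within $\alpha\omega_j/128$ using $O(M^2\log M/K)$ clients. We thus obtain estimates with $|\hat\sigma_g-\sigma_g|\le\alpha/8$ for all $g$.

Let $\mathcal L=\{g:\hat\sigma_g\ge\alpha/4\}$. Then (6) holds, and every listed table has $P(U_g\setminus F)\ge\alpha/8$. If $L$ tables were listed, the union of their sets $U_g\setminus F$ would have mass at least
$$L\alpha/8-3\eta\binom L2>1.$$
Hence $|\mathcal L|<L$. Including refinement, the protocol uses $O(M^2\log^2M/K)$ clients. ∎

### C.3 Free tables

Write points as binary strings of length $\ell=\lceil\log_2d\rceil$. Use the levels $p=1,1/2,1/4,\dots$, stopping at the first that is at most $\alpha/(4M^2)$. Let
$$H_p=\{x:p\le P(x)<2p\},\qquad H=\bigcup_pH_p.$$
Points outside $H$ contribute at most $\alpha/4$ to any query.

**A probe at level $p$.** We use isolation and bit tests, as in [8]. Choose a public set $S$ containing each point independently with probability $p/10$. For each position $i\in[\ell]$ and value $e\in\{0,1\}$, let $m=\lceil6\ell/p\rceil$ fresh clients report whether their sample lies in $S$ and has $i$th bit $e$. At each position, output the value with the larger count.

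Fix $x\in H_p$. By independence and Markov's inequality, with probability at least $0.07p$ we have both $x\in S$ and $P(S\setminus\{x\})\le p/3$.

On this event, at each position, the correct value is reported with some probability $p_1\ge p$, and the wrong value with probability at most $p_1/3$. Chebyshev's inequality bounds the error at that position by $3/(mp_1)\le1/(2\ell)$. The probe therefore outputs $x$ with probability at least $0.035p\ge P(x)/60$.

**The list.** Run $t$ independent probes at each level, all in one round, and let $F$ be the set of outputs that lie in $\mathcal X$. Each probe has a single output, so any fixed set $R$ is missed with probability at most $\exp(-tP(R\cap H)/60)$.

There are $M^{O(1)}$ sets of the form $U_g\setminus E$ with $E\subseteq U_g$ and $|E|\le3$. Take $t=O(\log M)$. With probability at least $0.9$, the set $F$ meets every such $R$ with $P(R\cap H)>\alpha/4$.

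Let $\mathcal L=\{g:|U_g\cap F|\ge4\}$. If $g\notin\mathcal L$, then $U_g\setminus F$ is a set of the above form that $F$ misses. So $P(H\cap U_g\setminus F)\le\alpha/4$, which proves (6).

Four points lie in at most one table, so $|\mathcal L|\le|F|^4=O(\log^8M)$. The probes use $O(M^2\log^3M)$ clients, and refinement with $K=2$ uses $O(M^2\log^9M)$. ∎

## D Proof of Theorem 3.1(ii)

We give two simulations by one-bit $\varepsilon$-LDP protocols and bound their expected numbers of clients. Truncating at a large constant multiple of the expectation and then taking medians gives the corresponding bounds on $n_\alpha$.

**Compressing a private protocol.** This is the rejection sampler of [5]. To simulate an $\varepsilon$-LDP channel $W$, fix $x_0$ and publicly draw $y\sim W(\cdot|x_0)$. A fresh client holding $x$ accepts with probability $W(y|x)/(2e^\varepsilon W(y|x_0))\le1/2$. Repeat until some client accepts.

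The likelihood ratio of acceptance is at most $e^\varepsilon$, and that of rejection is at most $2-e^{-\varepsilon}\le e^\varepsilon$. The accepted $y$ has law $WP$, and the expected number of attempts is $2e^\varepsilon$. Hence
$$n_\alpha(\varepsilon,1)\lesssim e^\varepsilon n_\alpha(\varepsilon,\infty).\tag{7}$$
This proves the theorem for $\varepsilon<\ln2$.

**Privatizing a $b$-bit protocol.** Now let $\delta=1/(1+e^\varepsilon)\le1/3$, $K=2^b$ and $n=n_\alpha(\infty,b)$. We combine a random-walk Bernoulli factory (compare [16]) with a Bernoulli race ([10]; see also [4]).

Fix an output $y$ of a channel $W$. A fresh client holding $x$ draws a bit of mean $W_y(x)$ and flips it with probability $\delta$. The server subtracts an independent $\mathrm{Ber}(\delta)$ variable. The result is a step in $\{-1,0,1\}$, whose up and down probabilities satisfy
$$u_+-u_-=(1-2\delta)P(W_y),\qquad u_-\le\delta.$$
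Start a walk at $0$. Declare failure as soon as a step ends at a position $\le0$, and success on reaching an integer $h\ge1$.

With $\theta=u_-/u_+\le1$, the gambler's ruin formula gives success probability $q_y=u_+/\sum_{i=0}^{h-1}\theta^i$. Therefore
$$0\le q_y-(1-2\delta)P(W_y)=q_y\theta^h\le u_-/h\le\delta/h.\tag{8}$$

To bound the cost, start the walk at $1$ and let $N_i$ be the expected number of up-steps from $i$, with $N_h=0$. Counting crossings of the edge $(i,i+1)$ gives
$$N_i-\theta N_{i+1}=1\Big/\sum_{k=0}^{h-1}\theta^k\qquad(1\le i<h),$$
so $N_i\le1$. The expected number of nonzero steps is thus at most $2h$, and each takes at most $1/u_+$ clients on average. The first step reaches $1$ with probability $u_+$, so one walk costs at most $1+2h$ clients in expectation.

To simulate $W$, choose $y$ uniformly, run its walk, and repeat until a walk succeeds. By (8), this takes at most $3K$ walks in expectation, and the output law is within $3K\delta/h$ of $WP$ in total variation.

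With $h=\lceil300nK\delta\rceil$, the total simulation error over $n$ messages is at most $0.01$. Hence
$$n_\alpha(\varepsilon,1)\lesssim Kn+K^2n^2e^{-\varepsilon}.\tag{9}$$
Combine (7) and (9) using $\min(x,y+z)\le y+\sqrt{xz}$, and note that $n_\alpha(\varepsilon,b)\le n_\alpha(\varepsilon,1)$. ∎

## E Proofs of Theorems 4.1 and 2.1(ii)

### E.1 Replacing one channel

For distributions $\mu,P,P'$, define, with $0/0=0$,
$$\Phi(W,\mu;P,P')=\sum_y\frac{(P(W_y)-P'(W_y))^2}{(\mu+P+P')(W_y)}.$$

**Lemma E.1.** *Let $K\ge2$ be an integer and suppose $\Lambda(W)\le2K$. There are a distribution $\mu$ and a public-coin $(\ln K)$-LDP channel $W'$ with $K$ messages such that, for all $P,P'$,*
$$\mathrm{KL}(W'P\|W'P')\gtrsim\Phi(W,\mu;P,P').$$
*Here the coin is counted as part of the output, and the implied constant is absolute.*

**Proof.** Write $W_y=m_yf_y$ with $m_y=\max_xW_y(x)>0$. As in optimal design [19], let $\mu$ maximize $\sum_ym_y\ln\mu(f_y)$. Differentiating toward a point mass gives
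$$\sum_ym_yf_y(x)/\mu(f_y)\le2K\quad\text{for all }x.$$
Put $\lambda_y=m_y\big(1+1/(K\mu(f_y))\big)$, so that $\sum_y\lambda_yf_y(x)\le3$. Add a dummy type $*$ with $\lambda_*=3$ and $f_*=1-\frac13\sum_y\lambda_yf_y$. The sum over all types is then exactly $3$.

The public coin creates independent $\mathrm{Poisson}(\lambda_y)$ numbers of tokens of each type. A client holding $x$ marks each token of type $y$ independently with probability $f_y(x)$. It selects a uniformly random marked token, or a null token if none is marked, and reports it by local hashing. This defines $W'$. Averaged over the coin, type $y$ is selected with probability $c_0\lambda_yf_y(x)$, where $c_0=(1-e^{-3})/3$.

Give null and dummy tokens weight zero, and give tokens of type $y$ the weight
$$g_y=\frac{(P-P')(f_y)}{(P+P')(f_y)+2/K}.$$
Put $S=\sum_y\lambda_yg_y\,(P-P')(f_y)$. By Lemma A.1, the means of $\hat g$ under $P$ and $P'$ differ by $c_0S$, and its two second moments sum to at most $36S$.

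For any two laws, $\mathrm{KL}(p\|q)\ge\frac12\int(p-q)^2/(p+q)$. Cauchy–Schwarz thus gives $\mathrm{KL}(W'P\|W'P')\ge c_0^2S/72$.

Finally, for every $z\ge0$,
$$\frac{\lambda_y}{z+2/K}\ge\frac{m_y}{2(z+\mu(f_y))}.$$
Taking $z=(P+P')(f_y)$ gives $S\ge\Phi/2$. ∎

### E.2 Proof of Theorem 4.1

For $\varepsilon<\ln2$, use (7). Otherwise let $K=\lfloor\min(2^b,e^\varepsilon)\rfloor\ge2$. Every channel of the protocol defining $n^*$ has $\Lambda\le2K$. Write $\|P-P'\|=\max_{A\in\mathcal A}|P(A)-P'(A)|$.

By the VC approximation theorem [20], every $P$ is within $\alpha$ in this seminorm of an empirical distribution $Z(P)$ on $O(v/\alpha^2)$ points. Thus $Z$ takes at most $e^R$ values, where $R=O(v\alpha^{-2}\log|\mathcal X|)$ with an absolute constant.

Fix a finitely supported prior on $P$. We choose channels one at a time. Given the history so far, let $\bar P$ be the posterior mean of $P$, and let $P_Z$ be its posterior mean given $Z$ as well. By convexity $\|P_Z-Z\|\le\alpha$, so $\|P-P_Z\|\le2\alpha$. Let $\beta$ be the posterior probability that $\|P_Z-\bar P\|>8\alpha$.

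**Claim.** *Some $\varepsilon$-LDP $b$-bit channel reveals $\Omega(\beta/n^*)$ information about $Z$, conditionally on the history.*

We may assume $\beta>0$. For any distribution $\mu$, put
$$Q=\frac{\mu+\bar P}2,\qquad Q_Z=Q+\frac{P_Z-\bar P}4.$$
If $\|P_Z-\bar P\|>8\alpha$, then $\|Q_Z-Q\|>2\alpha$. The transcripts of the given protocol under $Q$ and $Q_Z$, including its coin, then have total variation distance at least $1/3$.

Since $Q_Z\ge(\mu+\bar P+P_Z)/4$, Pinsker's inequality, the chain rule and $\mathrm{KL}\le\chi^2$ give
$$\frac29\le\sum_{i=1}^{n^*}\mathbb E_Q\,\mathrm{KL}(W_iQ\|W_iQ_Z)\le\frac14\sum_{i=1}^{n^*}\mathbb E_Q\,\Phi(W_i,\mu;P_Z,\bar P).$$
The law of $W_i$ under $Q$ does not depend on $Z$. Averaging over $Z$ therefore yields
$$\min_\mu\ \sup_{W:\Lambda(W)\le2K}\mathbb E_Z\,\Phi(W,\mu;P_Z,\bar P)\ge\frac{8\beta}{9n^*}.$$

The objective is continuous and convex in $\mu$. It is affine under finite mixtures of channels in which the chosen index is included in the output, and such mixtures preserve $\Lambda\le2K$. By the minimax theorem, a single $W$ has value at least $\beta/(2n^*)$ for every $\mu$.

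Apply Lemma E.1 to this $W$. The information revealed about $Z$ is $\mathbb E_Z\mathrm{KL}(W'P_Z\|W'\bar P)=\Omega(\beta/n^*)$. This proves the claim.

Use such a channel at every step. The total information is at most $R$, so within $T=O(n^*R)$ steps there is a time at which $\mathbb E\beta\le0.1$. At that time, $\|P-\bar P\|\le10\alpha$ with probability at least $0.9$.

Finally, take a finite total variation net of distributions at scale $\min(\alpha,1/(100T))$. The preceding argument applies to every prior on this net. By the minimax theorem, a public-coin mixture of protocols succeeds with probability at least $0.8$ at every net point. For every $P$, it then has error at most $11\alpha$ with probability at least $0.79$. ∎

### E.3 Proof of Theorem 2.1(ii)

We use the following known bound [1, 15]. For a sufficiently small absolute constant $\alpha_0$, a sequentially interactive $b$-bit protocol that learns every distribution on $v\ge2$ points within total variation $2\alpha_0$ needs $\Omega(v^2/\min(2^b,v))$ clients.

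If $\mathcal A$ shatters $v$ points, answering its queries within $\alpha\le\alpha_0$ solves this learning problem: output any distribution on those points that agrees with all answers within $\alpha$. Hence $v\lesssim\min\{n,\sqrt{n2^b}\}$, which is also trivially true for $v\le1$. Theorem 4.1 with $\varepsilon=b\ln2$ completes the proof. ∎
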